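\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\ve{{\bm e}}
\def\vc{{\bm c}}
\def\vg{{\bm g}}
\def\vp{{\bm p}}
\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\gI{{\mathcal I}}
\def\gL{{\mathcal L}}
\def\LRR{\gL_{\mathrm{LRR}}}
\def\IMP{\gL_{\mathrm{IMP}}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{statement}{Statement}

\title{Signs, Blind Neurons, And Learning Rate Rewinding:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning Rate Rewinding (LRR) keeps the trained weights after pruning, whereas Iterative Magnitude Pruning (IMP) resets them. The main theorem of Gadhikar and Burkholz states that, for a single hidden neuron, LRR is never worse than IMP, and is strictly better if only the relevant inner weight starts with the wrong sign. We give a short, self-contained proof. A cubic Lyapunov function shows that the dense neuron either learns the target or collapses to zero. Two more monotone quantities exclude collapse when the outer weight is positive. We work directly with the finite training set and need no closed form solutions, angle dynamics, or uniform concentration bounds. With high probability over the data, the conclusion holds for all nonzero balanced initializations at once, without the original bound on their norm.
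\end{abstract}

\section{Introduction}

Sparse neural networks are commonly obtained by alternating between training a larger network and removing its smallest weights. After each removal, Iterative Magnitude Pruning (IMP) returns the surviving weights to their initial values \citep{frankle2019}. Learning Rate Rewinding (LRR) leaves them where they are and often reaches a higher accuracy \citep{renda2020}.

\citet{gadhikar2024} trace this difference to parameter signs. A ReLU neuron with one input cannot repair a wrong sign of its inner weight, but a neuron with additional, irrelevant inputs can. LRR retains the repaired sign and IMP discards it. Their main result, Theorem~2.3 of their paper, turns this into a comparison of the final training objectives.

The difficulty lies in showing that the dense neuron converges to the target. The original proof differentiates the Euclidean distance to the target and obtains two terms. It bounds one with results of \citet{yehudai2020}, which concern the population loss, and treats the other on average over the data. The pruned neuron is then analyzed by solving a Bernoulli equation in several sign cases.

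We replace the Euclidean distance by $\frac13\norm{\vw}^3-w_1$, where $\vw$ is the inner weight vector. Every sample contributes to its derivative with the right sign, so there is no second term and nothing to average. It remains to show that $\vw$ does not tend to zero, and here it helps that the training set is finite.

\textbf{Contributions.}
\begin{itemize}
\item We prove the comparison of LRR and IMP from first principles. Besides calculus, we use only the law of large numbers and the scalar central limit theorem.
\item The proof covers every nonzero balanced initialization, of any norm and direction, and any number of pruning rounds. This includes an inner weight exactly opposite to the target, from which the population flow does not learn.
\end{itemize}

\subsection{Related Work}

\textbf{Signs in sparse training.}
The model, the sign mechanism, and the claims that we reprove are due to \citet{gadhikar2024}. \citet{gadhikar2025} use the same model to study a reparameterization that can also flip the outer weight.

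\textbf{Convergence of a single neuron.}
\citet{yehudai2020} treat a fixed outer weight. The closest convergence result is by \citet{lee2022}, who train both layers from a balanced initialization. They compute truncated Gaussian moments and derive equations for the norm and the angle. Both works concern the population loss and exclude the direction opposite to the target. Passing from such an analysis to a finite training set usually takes uniform concentration of the gradient, as carried out by \citet{tinaz2026} for a linear target. \citet{chistikov2023} work with finite data, assuming a small initialization and inputs correlated with the target.

\textbf{Origins of our tools.}
The conservation law for balancedness is from \citet{du2018}. Up to an additive constant, our Lyapunov function is a Bregman divergence of the potential $\frac23\norm{\cdot}^{3/2}$, which \citet{azulay2021} found in the implicit bias of linear and leaky ReLU neurons. The samplewise sign of the gradient correlation is used by \citet{yehudai2020} and \citet{frei2020}, and \citet{boffi2022} combine it with Bregman divergences and Barbalat's lemma. That small neurons increase their correlation with the labels is known as early alignment \citep{maennel2018,boursier2025}. We apply this idea at late times. The part that we believe to be new is the exclusion of collapse by a sampling fluctuation.

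\section{Rewinding in a Single Hidden Neuron Network}

\textbf{Intuition behind the proof.}
Call a neuron \emph{blind} if it is inactive on all samples with a positive label. A very small neuron with a positive outer weight increases its correlation with the labels unless it is blind. A collapsing neuron must therefore remain blind from some time on. Blind directions, however, form a cone of width $o(n^{-1/2})$ around the negative target, while the $n$ samples push the neuron sideways with relative strength of order $n^{-1/2}$. The cone is too narrow to hold the trajectory.

\textbf{Problem set-up.}
The network is $f(\vx)=a\phi(\vw\cdot\vx)$ with $\phi(s)=\max\{s,0\}$. The inputs $\vx_1,\dots,\vx_n$ are iid $\mathcal N(0,\mathbf I/d)$ in $\mathbb R^d$. The labels are $y_i=\phi(x_{i1})$, except in Section~\ref{sec:one}, where we add noise. We write
\[
f_i=f(\vx_i),\qquad r_i=f_i-y_i,\qquad \gL=\frac1{2n}\sum_i r_i^2,\qquad \gI=\{i:\vw\cdot\vx_i>0\},
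\]
and $\gL_0=\frac1{2n}\sum_i y_i^2$ for the objective of the zero function. The gradient flow of \citet[Appendix~A.2]{gadhikar2024} is
\begin{equation}\label{eq:flow}
\dot a=-\frac1n\sum_{i\in\gI}r_i\,\vw\cdot\vx_i,\qquad
\dot\vw=-\frac an\sum_{i\in\gI}r_i\vx_i=a\,\vc(\vw)-a^2\vg(\vw),
\end{equation}
where
\[
\vc(\vw)=\frac1n\sum_{i\in\gI}y_i\vx_i,\qquad \vg(\vw)=\frac1n\sum_i\phi(\vw\cdot\vx_i)\vx_i .
\]
The map $\vc$ takes finitely many values. The map $\vg$ is positively homogeneous and $B$-Lipschitz, with $B=\frac1n\sum_i\norm{\vx_i}^2$. A vector $\vw$ is blind if $\vw\cdot\vx_i\le0$ whenever $y_i>0$, and then $\vc(\vw)=0$.

A solution is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (\ref{eq:flow}) almost everywhere. All formulas for time derivatives are meant almost everywhere. Our results hold for every solution, so uniqueness is not needed. Existence is discussed in Appendix~\ref{app:extra}.

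\textbf{LRR and IMP.}
Both methods begin with the same dense training round from $(a(0),\vw(0))$. They then repeatedly remove inputs with the smallest $|w_j|$ and retrain, until one input is left. Ties are broken arbitrarily. As in the original analysis, each round runs to $t=\infty$. LRR starts each round from the pruned limit of the previous round, and IMP starts it from the pruned initial parameters. We denote the limits of $\gL$ in the last round by $\LRR$ and $\IMP$.

The initialization is \emph{balanced} if $|a(0)|=\norm{\vw(0)}$. Pruning can turn this equality into an inequality, which the following lemma allows.

\begin{lemma}\label{lem:sign}
For any data, $a^2-\norm{\vw}^2$ is constant along (\ref{eq:flow}), and $\dot\gL=-\dot a^2-\norm{\dot\vw}^2$. If $\norm{\vw(0)}\le|a(0)|$, then $\sign a\in\{-1,0,1\}$ is constant.
\end{lemma}

\subsection{A neuron with one input ($d=1$)}\label{sec:one}

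We first recover Theorem~2.1 of \citet{gadhikar2024}. It explains why rewinding is harmful, although our proof of the main theorem does not depend on it.

\begin{theorem}\label{thm:one}
Let $d=1$ and $y_i=\phi(x_i)+\zeta_i$ with independent noise $\zeta_i\sim\mathcal N(0,\sigma^2)$, and let $|a(0)|=|w(0)|>0$. If $a(0)$ and $w(0)$ are positive, then almost surely $(a,w)$ converges for all large $n$, and its limit tends to $(1,1)$ as $n\to\infty$. For the other three sign patterns, $f(x)\le0$ for all $x>0$ at all times, so the target is not learned.
\end{theorem}

Appendix~\ref{app:one} proves Lemma~\ref{lem:sign} and Theorem~\ref{thm:one}.

\subsection{A neuron with additional inputs ($d>1$)}

Randomness enters only through two properties of the training set.

\begin{lemma}\label{lem:data}
Fix $d\ge2$. With probability tending to one as $n\to\infty$:
\begin{itemize}
\item[(A)] every open orthant of $\mathbb R^d$ contains $d$ linearly independent samples;
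\item[(B)] there is a vector $\vp$ such that $\vp\cdot\vw\le0<\vp\cdot\vg(\vw)$ for every blind $\vw\ne0$.
\end{itemize}
\end{lemma}

Given these properties, the sign of $a(0)$ alone decides the outcome of the dense round.

\begin{lemma}\label{lem:dense}
Assume (A), (B), and $|a(0)|=\norm{\vw(0)}>0$. Then $(a,\vw)\to(0,0)$ if $a(0)<0$, and $(a,\vw)\to(1,\ve_1)$ if $a(0)>0$.
\end{lemma}

\textbf{Insight:}
The limit does not depend on $w_1(0)$. LRR continues from this limit, whereas IMP brings $w_1(0)$ back. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and consider (\ref{eq:flow}) with Gaussian iid inputs and no noise. With probability tending to one as $n\to\infty$, the following holds simultaneously for all initializations with $|a(0)|=\norm{\vw(0)}>0$. If $w_1(0)<0<a(0)$, then $\LRR=0<\IMP$. Otherwise, $\LRR\le\IMP$.
\end{theorem}

Appendix~\ref{app:main} proves both lemmas and the theorem.

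\subsection{Comparing with the original statement}

The original theorem also assumes $|a(0)|\norm{\vw(0)}\le2$, which we do not need. We have made two of its conditions explicit: $d>1$ is the standing assumption of its section, and its proof argues with high probability over the data. Both are necessary. For $d=1$, neither method repairs the sign, by Theorem~\ref{thm:one}. For any $d$ and $n$, all $x_{i1}$ are positive with probability $2^{-n}$. On this event $(a,\vw)=(1,-\ve_1)$ is stationary and unaffected by pruning, so that $\LRR=\IMP$.

\section{Conclusions}

The advantage of LRR over IMP for a single neuron follows from monotonicity and two elementary properties of the training set. Sampling fluctuations contribute to the sign flip, as they remove the one direction from which the population flow with positive outer weight fails. Like the original statement, our theorem compares limiting objectives. We have not estimated the training time or optimized how $n$ must grow with $d$.

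\appendix
\section{Appendix}

\subsection{Proofs: Signs and One Input}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The conservation law holds because (\ref{eq:flow}) gives
\begin{equation}\label{eq:balance}
a\dot a=\vw\cdot\dot\vw=-\frac1n\sum_i r_if_i .
\end{equation}
An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac{d}{dt}\phi(\vw\cdot\vx_i)=\mathbf 1_{i\in\gI}\,\dot\vw\cdot\vx_i$, and the chain rule gives the formula for $\dot\gL$. If $\norm{\vw(0)}\le|a(0)|$, then on each bounded time interval $|\dot a|\le C\norm{\vw}\le C|a|$ for some $C$. Thus $|a(0)|e^{-Ct}\le|a(t)|\le|a(0)|e^{Ct}$ there, and the sign of $a$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Lemma~\ref{lem:sign}, $|w|=|a|$ never vanishes, so both signs are constant. This settles the three failure cases. If both are positive, then $a=w$, and $z=a^2$ solves the logistic equation
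\[
\dot z=2z(C_2-C_1z),\qquad C_1=\frac1n\sum_{x_i>0}x_i^2,\qquad C_2=\frac1n\sum_{x_i>0}y_ix_i .
\]
Almost surely $C_1,C_2\to\frac12$ as $n\to\infty$. Once both are positive, $z(t)\to C_2/C_1$, and this ratio tends to $1$.
\end{proof}

\subsection{Proofs: Additional Inputs ($d>1$)}\label{app:main}

\begin{statement}[Lemma~\ref{lem:data}, restated]
For fixed $d\ge2$, (A) and (B) hold with probability tending to one.
\end{statement}

\begin{proof}
Each orthant has probability $2^{-d}$, and any $d$ samples are almost surely linearly independent. This gives (A).

For (B), put $\delta=n^{-3/4}$ and $b=\ve_2\cdot\vg(-\ve_1)=\frac1n\sum_i\phi(-x_{i1})x_{i2}$. The following two events have probability tending to one.
\begin{itemize}
\item For every choice of signs $s_2,\dots,s_d\in\{\pm1\}$, some sample has $0<x_{i1}<\delta$ and $s_jx_{ij}>1$ for all $j\ge2$. Indeed, each of these $2^{d-1}$ regions has probability of order $\delta$, and $n\delta\to\infty$.
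\item $|b|>3B\delta$. Indeed, $\sqrt n\,b$ converges in law to a nondegenerate Gaussian, while $B\to1$ and $\sqrt n\,\delta\to0$.
\end{itemize}
Assume both events and set $\vp=\delta\ve_1+\sign(b)\ve_2$, so that $\norm{\vp}\le2$. Let $\vw\ne0$ be blind, and choose the signs with $s_jw_j=|w_j|$. The corresponding sample has a positive label, so
\[
0\ge\vw\cdot\vx_i\ge w_1x_{i1}+\sum_{j\ge2}|w_j| .
\]
This forces $w_1<0$. By homogeneity we may take $w_1=-1$, and then $\norm{\vw+\ve_1}\le\delta$. Consequently $\vp\cdot\vw\le-\delta+|w_2|\le0$. Since $\vg$ is $B$-Lipschitz and $\norm{\vg(-\ve_1)}\le B$,
\[
\vp\cdot\vg(\vw)\ge\vp\cdot\vg(-\ve_1)-2B\delta\ge|b|-3B\delta>0. \qedhere
\]
\end{proof}

\begin{statement}[Lemma~\ref{lem:dense}, restated]
Under (A) and (B), a balanced solution tends to $(0,0)$ if $a(0)<0$ and to $(1,\ve_1)$ if $a(0)>0$.
\end{statement}

\begin{proof}
For $\vw\ne0$, the half-space $\{\vx:\vw\cdot\vx>0\}$ contains an open orthant. By (A), the samples that are active at $\vw$ therefore span $\mathbb R^d$. In particular, $\kappa=\min_{\norm{\vu}=1}\frac1n\sum_i\phi(\vu\cdot\vx_i)^2$ is positive.

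If $a(0)<0$, then $a=-\norm{\vw}$ by Lemma~\ref{lem:sign}, so $f_i\le0\le y_i$. Now (\ref{eq:balance}) gives $a\dot a\le-\frac1n\sum_if_i^2\le-\kappa a^4$, and hence $(a,\vw)\to(0,0)$.

From here on let $a(0)>0$, so that $a=\norm{\vw}>0$ at all times.

\textbf{The neuron learns the target or collapses.}
The function $V(\vw)=\frac13\norm{\vw}^3-w_1$ has gradient $a\vw-\ve_1$. Thus
\begin{equation}\label{eq:lyap}
\dot V=-\frac an\sum_{i\in\gI}r_i(f_i-x_{i1})\le-\frac an\sum_{i\in\gI}r_i^2 .
\end{equation}
The inequality holds termwise: if $x_{i1}\ge0$ then $f_i-x_{i1}=r_i$, and otherwise $f_i-x_{i1}>f_i=r_i>0$.

Since $V\to\infty$ as $\norm{\vw}\to\infty$, the trajectory is bounded, and by (\ref{eq:flow}) it is Lipschitz in time. Each function $\phi(\vw\cdot\vx_i)r_i^2$ is therefore Lipschitz in time. It is also integrable on $[0,\infty)$, because it lies between $0$ and $-n\norm{\vx_i}\dot V$. Hence it tends to zero.

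At a limit point $\vw^*\ne0$, every active sample thus satisfies $y_i=\norm{\vw^*}\,\vw^*\cdot\vx_i>0$, and so $\norm{\vw^*}\,\vw^*\cdot\vx_i=\ve_1\cdot\vx_i$. These samples span $\mathbb R^d$, which gives $\vw^*=\ve_1$. As $V$ is monotone along the flow and $V(0)\ne V(\ve_1)$, either $\vw\to\ve_1$ or $\vw\to0$. Suppose for a contradiction that $\vw\to0$.

\textbf{A collapsing neuron becomes blind.}
The correlation $K(\vw)=\frac1n\sum_iy_i\phi(\vw\cdot\vx_i)\ge0$ vanishes exactly when $\vw$ is blind. Since $\norm{\vg(\vw)}\le Ba$,
\[
\dot K=\vc\cdot\dot\vw\ge a\norm{\vc}\big(\norm{\vc}-Ba^2\big).
\]
Because $\vc$ takes finitely many values and $a\to0$, the right side is nonnegative after some time $T$. On $[T,\infty)$, the function $K$ is then nonnegative, nondecreasing, and tends to zero. So it vanishes there, and $\vw(t)$ is blind for all $t\ge T$.

\textbf{A blind neuron cannot collapse.}
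For $t\ge T$ we now have $\vc=0$, and (B) gives
\[
\vp\cdot\vw\le0,\qquad \frac{d}{dt}\,\vp\cdot\vw=-a^2\,\vp\cdot\vg(\vw)<0 .
\]
A nonpositive, strictly decreasing function cannot tend to zero. This contradicts $\vw\to0$. Hence $\vw\to\ve_1$ and $a=\norm{\vw}\to1$.
\end{proof}

\begin{statement}[Theorem~\ref{thm:main}, restated]
With probability tending to one, every nonzero balanced initialization satisfies $\LRR\le\IMP$, and $\LRR=0<\IMP$ if $w_1(0)<0<a(0)$.
\end{statement}

\begin{proof}
By Lemma~\ref{lem:data} we may assume (A) and (B). Lemma~\ref{lem:sign} applies to every round, as a pruned round is the flow (\ref{eq:flow}) with some input coordinates deleted.

\textbf{Case $a(0)<0$.}
The dense round ends at the origin by Lemma~\ref{lem:dense}, and LRR stays there by Lemma~\ref{lem:sign}. So $\LRR=\gL_0$. The last round of IMP starts with $a<0$ and $\norm{\vw}\le|a|$, so $a$ stays negative. Then $f_i\le0\le y_i$ for all $i$, which gives $\IMP\ge\gL_0$.

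\textbf{Case $a(0)>0$.}
The dense round ends at $(1,\ve_1)$, where $\gL=0$. Pruning removes only zero weights from this point, and training does not move it, because $\dot\gL=-\dot a^2-\norm{\dot\vw}^2$. So $\LRR=0\le\IMP$.

Suppose also that $w_1(0)<0$, and let $j$ be the input that IMP keeps in its last round. If $j=1$, then as long as $w_1<0$,
\[
\dot w_1=-\Big(\frac{a^2}n\sum_i\phi(-x_{i1})^2\Big)w_1 .
\]
A solution of this linear equation never reaches zero, so all samples with a positive label stay inactive. If $j\ne1$, then at each time (A) supplies a sample with $x_{i1}>0$ and $w_jx_{ij}\le0$. In both cases, at every time some sample has $f_i=0<y_i$. Therefore
\[
\IMP\ge\frac1{2n}\min_{i:\,y_i>0}y_i^2>0. \qedhere
\]
\end{proof}

\subsection{Additional Results}\label{app:extra}

The proof of Theorem~\ref{thm:main} is complete. The following remarks concern variants of the model and are not used above.

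\textbf{Pruning at a finite time.}
The theorem remains true if we prune once, at a sufficiently large finite time, and then train to convergence. The bounds on $\IMP$ are unchanged, since they hold for every mask. If $a(0)>0$, Lemma~\ref{lem:dense} shows that LRR keeps the first input and restarts with $a,w_1>0$. Then $z=aw_1$ satisfies $\dot z=2\gL_0(a^2+w_1^2)(1-z)$ with $a^2+w_1^2\ge2z$, so $z\to1$ and $\LRR=0$. If $a(0)<0$, then (\ref{eq:balance}) gives $0\le\gL-\gL_0\le-a\dot a$ for any mask. The right side is integrable, so $\LRR=\gL_0$.

\textbf{Population loss.}
If sample averages are replaced by expectations, (\ref{eq:lyap}) yields the same dichotomy, now through the integrable function $\mathbb E[\phi(\vw\cdot\vx)r^2/\norm{\vx}]$. Symmetry gives $\vg(\vw)=\vw/(2d)$. For $a=\norm{\vw}>0$ and $\vu=\vw/a$, it follows that
\[
\frac d{dt}K(\vu)=\norm{\vc}^2-(\vu\cdot\vc)^2\ge0,\qquad \dot a=a\Big(K(\vu)-\frac{a^2}{2d}\Big).
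\]
Thus $a^2\ge\min\{a(0)^2,\,2dK(\vu(0))\}$, which excludes collapse unless $\vu(0)=-\ve_1$. This recovers the two-layer convergence result of \citet{lee2022} without computing $K$. The comparison with IMP then proceeds as before, with the final lower bound $\frac12\mathbb E[y^2\mathbf 1_{\vw\cdot\vx\le0}]\ge1/(8d)$. On the exceptional ray, $\vc=0$ and $\vg(\vw)$ is parallel to $\vw$, so the population flow follows the ray to the origin.

\textbf{Existence of solutions.}
The original theorem assumes that the parameters follow (\ref{eq:flow}), with its convention $\phi'(0)=0$. For $a(0)>0$ our proof uses this convention, and such solutions exist. At a state with $a>0$, let $Z$ be the set of $i$ with $\vw\cdot\vx_i=0$ and $y_i\vx_i\ne0$. For $S\subseteq Z$ put
\[
\vc_S=\vc(\vw)+\frac1n\sum_{i\in S}y_i\vx_i,\qquad \vv_S=a\vc_S-a^2\vg(\vw),
\]
and choose $S$ to maximize $\norm{\vv_S}$. Removing or adding one index shows that $\vv_S\cdot\vx_i>0$ on $S$ and $\vv_S\cdot\vx_i<0$ on $Z\setminus S$. With $\vc$ frozen at $\vc_S$, the equation is locally Lipschitz, and its solution has $\vc(\vw(t))=\vc_S$ for small $t>0$. It therefore solves (\ref{eq:flow}). By Lemma~\ref{lem:sign}, $\int(\dot a^2+\norm{\dot\vw}^2)\,dt$ is at most the initial objective. So a solution with $\norm{\vw(0)}\le a(0)$ has a limit with $a>0$ at any finite endpoint and can be continued.

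For $a(0)<0$, a trajectory may have to slide along a hyperplane $\vw\cdot\vx_i=0$. One then lets such samples enter (\ref{eq:flow}) with weights in $[0,1]$, as in \citet{filippov1988}. They contribute nothing to $\dot a$ or to $\vw\cdot\dot\vw$, and $\dot\vw\cdot\vx_i=0$ at almost all such times. Lemma~\ref{lem:sign} and all our arguments for $a(0)<0$ hold unchanged for these solutions.

\end{document}
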